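# The Memory Cost of Unobserved Rewards in Contextual Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual batched bandit (CBB), $M$ actions share a $d$-dimensional context, and the rewards of the executed actions arrive in batches of size $B$. If every reward were observed, one Gram matrix would serve all actions. Under bandit feedback, the standard policies store one matrix per action, or about $Md^2$ numbers. We determine how much regret it costs to reduce this storage by reward imputation, sketching or any other method. For $M\ge d$, sufficiently long polynomial horizons $T$ with at least $Md$ batches, and every memory budget between $\widetilde O(Md)$ and $Md^{2-\alpha}$ bits, the minimax regret is
$$\widetilde\Theta\big((Md)^{2/5}T^{3/5}+(M^2d^2BT)^{1/3}+dB\big).$$
The upper bound uses imputed rewards, shared Gram matrices and sketches of logarithmic size. The lower bound holds for all randomized policies, with contexts fixed in advance. It also shows that regret $\widetilde O(\sqrt{MdT})$ requires $\widetilde\Omega(Md^2)$ bits, whereas $\widetilde O(d^2+Md)$ bits suffice under full information.

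## 1 Introduction

Streaming recommendation systems often update their policy only once per batch of users. Zhang et al. (2023) model this as a *contextual batched bandit* (CBB). The process has $N$ episodes of $B$ steps. All $M$ actions see the same context, and each action has its own linear reward parameter.

The rewards of non-executed actions are never observed, so different actions are fitted on different contexts. Policies based on upper confidence bounds therefore keep a separate $d\times d$ Gram matrix for every action (Li et al., 2010). These matrices take $d$ times as much space as the model being learned.

Zhang et al. proposed to impute the missing rewards so as to approximate full information, and to use sketching to save time. Their algorithm, SPUIR, still stores $d\times d$ matrices for every action. However, their regression objective with imputation rate $\gamma=1$ has the *same* Gram matrix for all actions, as under full information. Can imputation then remove the need for one matrix per action? Our contributions answer this question.

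(1) We give an imputation policy with $\widetilde O(d^2+Md)$ bits of memory whose regret, for small batches, is $\widetilde O((Md)^{2/5}T^{3/5})$.

(2) We prove that no policy with $Md^{2-\alpha}$ bits does better, for any fixed $\alpha>0$. For $M\ge d$ the bounds match in $M$, $d$, $B$ and $T$, up to logarithms.

(3) We show that the memory needed for regret $\widetilde O(\sqrt{MdT})$ is $\widetilde\Theta(Md^2)$.

| Feedback | Memory (bits) | Regret for $B=1$ | Source |
|---|---|---|---|
| Full | $\widetilde O(d^2+Md)$ | $\widetilde O(\sqrt{dT})$ | standard |
| Bandit | $\widetilde O(Md^2)$ | $\widetilde O(\sqrt{MdT})$ | standard |
| Bandit | $\widetilde O(d^2+Md)$ to $Md^{2-\alpha}$ | $\widetilde\Theta((Md)^{2/5}T^{3/5})$ | this paper |

**Related Work.** Han et al. (2020) analyzed batched linear bandits without memory limits, using the elimination scheme of Auer (2002) and Chu et al. (2011). We use that scheme too. Kuzborskij et al. (2019) sketched the Gram matrix, with regret depending on its spectral tail. Huang et al. (2026) studied memory and batching in multi-armed bandits and asked about linear and contextual models.

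Memory lower bounds of order $d^2$ are known for streaming linear problems (Sharan et al., 2019; Dagan et al., 2019). Brown et al. (2022) proved memory bounds exceeding the model size for supervised learning from few samples. Two works are closest to our lower bound in method. Blanchard (2024) used nested time scales for feasibility problems with a separation oracle. OpenAI (2026) used posterior replicas to show that noiseless Gaussian regression with $o(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ samples. Our recursion also resembles the generator of Nisan (1992).

Our setting differs in that the learner may store polynomially many full $d\times d$ matrices, and may pay regret to obtain data on any action. We know of no earlier memory–regret characterization in this regime.

## 2 Problem Formulation and Analysis

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|s\|_V=(s^\top Vs)^{1/2}$. Entropy $H$ and mutual information $I$ are in nats. A tilde hides powers of $\log(MdT)$.

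An *instance* fixes parameters $\theta_A^*$ for $M\ge2$ actions and contexts $s_1,\dots,s_T$, all in the unit ball of $\mathbb R^d$, where $T=BN$. Rewards lie in $[-1,1]$ and are independent across steps. Action $A$ has mean reward $\langle\theta_A^*,s_t\rangle$ at step $t$.

> **Protocol 1 (CBB with $S$ bits).** In each episode $n=1,\dots,N$:
> 1. *Online decision.* For $B$ steps, the policy observes $s_t$ and executes an action $A_t$.
> 2. *Policy updating.* It observes the $B$ rewards $R_t$ and computes a state of $S$ bits. Only this state passes to the next episode.

The policy knows $M,d,B,N$ and $n$. It has unlimited computation and workspace within an episode, and free access to a random seed. Its regret is
$$\mathrm{Reg}=\mathbb E\sum_{t\le T}\Big(\max_A\langle\theta_A^*,s_t\rangle-\langle\theta^*_{A_t},s_t\rangle\Big).$$
Let $\mathrm{Reg}^*(S)$ be the infimum over $S$-bit policies of the worst-case regret. In *full-information CBB*, the rewards of all actions are revealed after each episode.

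The following standard facts serve as baselines (see Appendix A).

**Theorem 1 (Baselines).** (a) In full-information CBB, $\widetilde O(d^2+Md)$ bits suffice for regret $\widetilde O(\sqrt{dT}+dB)$. (b) In CBB, $\widetilde O(Md^2)$ bits suffice for regret $\widetilde O(\sqrt{MdT}+MdB)$.

We next design a bandit policy that uses only the memory in (a).

## 3 Reward Imputation with Shared Gram Matrices

**Formulation of the Imputer.** An *imputer* with accuracy $\varepsilon$ receives a context and a set of candidate actions. It either *takes* the step, by executing an action, or returns an imputed reward for every candidate.

The imputer keeps one matrix $\Psi$. On a context that $\Psi$ covers poorly, it executes a uniformly random action. We call this a *pooled step*. The imputer assigns reward $MR_t$ to the executed action and $0$ to the others. These values are unbiased for all actions, so all actions can share $\Psi$. (Neu and Olkhovskaya (2020) similarly use a known population covariance.) On other steps, the imputer refines the estimates of individual candidates by gradient updates preconditioned with $\Psi$.

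**Confidence Widths using Sketching.** Refinement gives each estimate its own error covariance, which is too large to store. We sketch it with $c$ perturbation vectors, in the spirit of ensemble sampling (Lu and Van Roy, 2017).

A sketch that selected its own training data would be biased. Each action therefore has several *tracks*, with doubling sampling rates. A track selects its data by coin flips, and its sketch decides only which contexts go on to the next track. Set
$$L=\max\{16/\varepsilon^2,B\},\quad \rho=(\varepsilon/L)^{1/4},\quad \eta=\frac1{L\rho^2},\quad c=\lceil100\log(2MT)\rceil,\quad i^*=\lceil\log_2T\rceil .$$

> **Algorithm 1 (Imputer).** Start with $\Psi=I$. Each track $(A,i)$, $0\le i\le i^*$, has a vector $h=0\in\mathbb R^d$ and a $d\times c$ matrix $Z$ of independent random signs.
>
> *Online decision.*
> 1. If $\|s_t\|_{\Psi^{-1}}>\rho$, take a pooled step, choosing uniformly among all $M$ actions.
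> 2. Otherwise, visit the candidates $A$ in a fixed order, and for each visit tracks $i=0,1,\dots$ in turn:
>    - With probability $2^{i-i^*}$, take the step for track $(A,i)$, execute $A$, and stop.
>    - Otherwise, if $\|Z^\top\Psi^{-1}s_t\|/\sqrt c\le\varepsilon/8$, impute $s_t^\top\Psi^{-1}h$ for $A$ and go to the next candidate.
> 3. If the step was not taken, return the imputed rewards.
>
> *Policy updating.* Let $\mathcal P$ be the episode's pooled steps. For each track $(A,i)$, let $\mathcal T$ be the steps it took, and put $\Pi=I-\eta\sum_{t\in\mathcal T}s_ts_t^\top\Psi^{-1}$. With fresh sign vectors $g_t\in\{\pm1\}^c$ for each track, set
> $$h\leftarrow\Pi h+\eta\sum_{t\in\mathcal T}R_ts_t+\sum_{t\in\mathcal P:A_t=A}R_ts_t,\qquad Z\leftarrow\Pi Z+M^{-1/2}\sum_{t\in\mathcal P}s_tg_t^\top .$$
> Then set $\Psi\leftarrow\Psi+M^{-1}\sum_{t\in\mathcal P}s_ts_t^\top$.

**Policy using Imputed Rewards.** Let
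$$\varepsilon_*=\max\{(Md/T)^{2/5},(M^2d^2B/T^2)^{1/3}\}.$$
The *Shared-matrix Imputation Policy* (SHIP) has levels $\ell=1,\dots,\lceil\log_2(1/\varepsilon_*)\rceil$. Level $\ell$ contains $c$ independent imputers of accuracy $\varepsilon_\ell=2^{-\ell}$.

At each step, all actions start as candidates. The levels and their imputers are consulted in order until one takes the step. If no imputer of level $\ell$ takes it, each candidate is scored by the median of its $c$ imputed rewards. Candidates within $2\varepsilon_\ell$ of the best score pass to the next level. After the last level, any remaining candidate is executed.

## 4 Theoretical Analysis

Proofs are in Appendices B and C.

**Theorem 2 (Regret Bound of SHIP).** For all $M,d,B,N$, SHIP can be implemented with $O((d^2+Md)\log^5(MdT))$ bits, and on every instance
$$\mathrm{Reg}=\widetilde O\big((Md)^{2/5}T^{3/5}+(M^2d^2BT)^{1/3}+dB\big).$$

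**Remark 1 (Origin of the Exponent).** Take $B=1$. Pooled steps cost about $Md/\rho^2$. Refining an action from accuracy $\rho$ to accuracy $\varepsilon$ takes about $d\rho^2/\varepsilon^4$ executions, each costing $O(\varepsilon)$. The minimum of $Md/\rho^2+Md\rho^2/\varepsilon^3+\varepsilon T$ has order $(Md)^{2/5}T^{3/5}$.

**Theorem 3 (Lower Bound).** Fix an integer $k\ge1$ and let $d$ be sufficiently large. Suppose that $Md^{8/3}\le T\le d^k$ and $N\ge Md$. Put
$$u_*=\min\{(T/(Md))^{1/5},\ N/(Md)\}.$$
If $1\le u\le u_*$ and $S\le Md^2u^{-2/k}(\log d)^{-4k-5}$, then
$$\mathrm{Reg}^*(S)=\widetilde\Omega\big(\sqrt{u\,MdT}\big).$$
If this memory condition holds with $u=u_*$, then
$$\mathrm{Reg}^*(S)=\widetilde\Omega\big((Md)^{2/5}T^{3/5}+(M^2d^2BT)^{1/3}+\min\{M,d\}B\big).$$
Hidden constants and powers of logarithms depend only on $k$.

**Theorem 4 (Minimax Regret).** Fix $\alpha\in(0,1)$ and $C\ge1$. Let $d$ be sufficiently large, $M\ge d$, $N\ge Md$ and $Md^{8/3}\le T\le d^C$. There is an absolute constant $C_0$ such that, whenever $C_0Md\log^5T\le S\le Md^{2-\alpha}$,
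$$\mathrm{Reg}^*(S)=\widetilde\Theta\big((Md)^{2/5}T^{3/5}+(M^2d^2BT)^{1/3}+dB\big).$$
Hidden constants and powers of logarithms depend only on $\alpha$ and $C$.

**Remark 2 (A Plateau in Memory).** Take $M=d^2$, $T=d^{13}$ and $B=1$. Every budget from $\widetilde O(d^3)$ to $d^{3.99}$ bits gives regret $\widetilde\Theta(d^9)$. A budget of $\widetilde O(d^4)$ bits gives $\widetilde O(d^8)$.

**Remark 3 (Idea of the Lower Bound).** The actions form pairs, and each context makes one pair competitive. That pair's contexts come from a slowly drifting random matrix, and the better action depends on the latest increment. Exploiting the increment requires remembering the previous matrix, which the policy cannot do for all pairs. We nest this construction $k$ times. The policy can also learn about a pair when it is not competitive, but each such step costs constant regret and yields little information.

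## 5 Consequences for Policy Design

Assume $Md^{8/3}\le T\le d^{O(1)}$ and $B\le\sqrt{T/(Md)}$. Then $u_*\ge d^{1/3}$.

**RQ1 (Memory Requirement):** *How much memory does regret $\widetilde O(\sqrt{MdT})$ need?*

It needs $\widetilde\Theta(Md^2)$ bits. Theorem 1(b) gives sufficiency. For necessity, apply Theorem 3 with $u$ a sufficiently large power of $\log d$. By Theorem 1(a), unobserved rewards increase the memory requirement by a factor $\widetilde\Omega(\min\{M,d\})$.

**RQ2 (Compression):** *Can the per-action matrices of SPUIR be compressed or merged without losing square-root regret?*

Not by any polynomial factor. With entries of polylogarithmic precision, both $M$ sketches of rank $d^{1-\alpha}$ and $M/d^{\alpha}$ shared matrices take $\widetilde O(Md^{2-\alpha})$ bits. Either design has worst-case regret $\widetilde\Omega((Md)^{2/5}T^{3/5})$, whatever imputation rule it uses.

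## 6 Conclusion

Reward imputation can reduce the memory of a CBB policy to that of a full-information learner. Doing so raises the regret exponent from $1/2$ to $3/5$, and no policy avoids this loss without nearly one Gram matrix per action. These results concern worst-case fixed contexts. We have not optimized logarithmic factors or treated superpolynomial horizons.

## Appendix A: Preliminaries and Proof of Theorem 1

**Discretized inputs.** Round the context coordinates toward zero to multiples of $1/(MdT^2)$, and replace each reward by a random sign with the same mean. The resulting run is within total variation $1/T$ of a run on the instance with the rounded contexts. Regret changes by $O(1)$. All upper bounds may therefore assume such inputs, and Gram matrices can be stored exactly.

**Lemma 1.** Let $0<a\le1$, $\Psi_1=I$ and $\Psi_{n+1}=\Psi_n+a\sum_{t\in\mathcal P_n}s_ts_t^\top$, where $\mathcal P_n$ is a subset of episode $n$. Over all episodes, at most $(B+1/(a\rho^2))\,d\log_2(1+T)$ steps $t\in\mathcal P_n$ have $\|s_t\|_{\Psi_n^{-1}}>\rho$.

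*Proof.* If episode $n$ has $e_n$ such steps, then $\det\Psi_{n+1}/\det\Psi_n\ge1+a\rho^2e_n$. Hence $\sum_n\min\{1,a\rho^2e_n\}\le d\log_2(1+T)$. Now use $e_n\le B$. ∎

**Elimination.** Suppose all scores at every level $\ell$ are $\varepsilon_\ell$-accurate. By induction, a best action always survives, and actions passing level $\ell$ have gap at most $4\varepsilon_\ell$. So the candidates at level $\ell$ have gap at most $8\varepsilon_\ell$.

Only one imputer observes a reward at each step. We may therefore give each imputer its own independent table of rewards. Conditional on the tables and randomness of lower levels, the input to level $\ell$ is a fixed sequence.

*Proof of Theorem 1.* For a fixed design, Hoeffding's inequality bounds the ridge prediction error at $s$ by $\beta\|s\|_{\Psi^{-1}}$, except with probability $(MT)^{-4}$, where $\beta=O(\sqrt{\log MT})$.

For (a), play greedily using one Gram matrix. Apply Lemma 1 with $a=1$ and sum over dyadic $\rho\ge\sqrt{d/T}$.

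For (b), use elimination with one ridge regression per action and level. A level executes a candidate whose width exceeds $\varepsilon_\ell$, if there is one. By Lemma 1 it takes $\widetilde O(Md(\varepsilon_\ell^{-2}+B))$ steps. Stop at $\varepsilon_\ell\approx\sqrt{Md/T}$ and sum. ∎

## Appendix B: Proof of Theorem 2

Fix an imputer and its input sequence. Its pooled steps and matrices $\Psi_n$ are then fixed. Order the tracks as in Algorithm 1. Induction along this order gives the following property.

$(\star)$ *The steps that reach a track, and those it takes, depend only on the coins and on the signs of earlier tracks.*

Fix a track $(A,i)$. Let $\Phi_n=\sum_{t\in\mathcal T_n}s_ts_t^\top$ and $E_n=\eta\Psi_n^{-1/2}\Phi_n\Psi_n^{-1/2}$. Since $\operatorname{tr}E_n\le\eta B\rho^2\le1$,
$$\Pi_n=\Psi_n^{1/2}(I-E_n)\Psi_n^{-1/2},\qquad 0\preceq(I-E_n)^2\preceq I-E_n.\tag{1}$$

**Precision.** By (1), $\Pi_n$ is a contraction for $\|\cdot\|_{\Psi_n^{-1}}$. This norm decreases with $n$ and is at most the Euclidean norm. So the entries of $h$ and $Z$ are polynomially bounded. Round them after each episode to multiples of $\varepsilon/(100N\sqrt d)$. Compared with the exact recursion on the same steps, this changes each imputed reward and each sketched width by at most $\varepsilon/100$.

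Property $(\star)$ is unaffected by rounding. Counting levels, imputers, tracks, columns and bits gives the stated memory. Below, $h$ and $Z$ denote the exact recursions.

**Widths.** Define $C_1=I$ and $C_{n+1}=\Pi_nC_n\Pi_n^\top+\Psi_{n+1}-\Psi_n$. For $t$ in episode $n$, put
$$w_t=\|\Psi_n^{-1}s_t\|_{C_n},\qquad\hat w_t=\|Z_n^\top\Psi_n^{-1}s_t\|/\sqrt c .$$
Condition on the coins and on the signs of earlier tracks. By $(\star)$, $\hat w_t^2$ is the average of $c$ independent squared Rademacher sums. Each square has mean $w_t^2$ and second moment at most $3w_t^4$. The lower-tail inequality for nonnegative variables gives, conditionally,
$$\mathbb E\hat w_t^2=w_t^2,\qquad\Pr(\hat w_t^2<w_t^2/2)\le e^{-c/24}.\tag{2}$$

**Number of steps taken.** By (1) and $\Psi_{n+1}\succeq\Psi_n$,
$$\operatorname{tr}(\Psi_{n+1}^{-1}C_{n+1})\le\operatorname{tr}(\Psi_n^{-1}C_n)-\eta\sum_{t\in\mathcal T_n}w_t^2+\log\frac{\det\Psi_{n+1}}{\det\Psi_n}.$$
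So the sum of $w_t^2$ over all steps taken by the track is at most $V:=d(1+\log(1+T))/\eta$.

A step reaches track $i+1$ only if it reaches track $i$ with $\hat w_t>\varepsilon/9$. The coin of track $i$ at that step is independent of this event, and track $i+1$ samples at twice the rate. Hence
$$\mathbb E\#\{\text{taken by }i+1\}\le2\,\mathbb E\#\{\text{taken by }i,\ \hat w_t>\varepsilon/9\}\le162V/\varepsilon^2,$$
by (2) and Markov's inequality. Track $0$ takes at most one step in expectation. In total, the tracks take $\widetilde O(M+MdL\rho^2/\varepsilon^2)$ steps in expectation. Lemma 1 bounds the number of pooled steps by $\widetilde O(Md/\rho^2+dB)$.

**Accuracy.** Condition on all coins and signs of the level. The error $y_n=h_n-\Psi_n\theta_A^*$ satisfies $y_1=-\theta_A^*$ and
$$y_{n+1}=\Pi_ny_n+\eta\sum_{t\in\mathcal T_n}\big(R_t-\langle\theta_A^*,s_t\rangle\big)s_t+\sum_{t\in\mathcal P_n}\Big(\mathbf 1\{A_t=A\}R_t-\frac{\langle\theta_A^*,s_t\rangle}M\Big)s_t .$$
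The scalar coefficients are independent and centered. Their variances are at most $1$ in the first sum and $1/M$ in the second. By (1), $\Pi_n\Psi_n\Pi_n^\top+\eta\Phi_n\preceq\Psi_n$. Induction now gives $\mathbb Ey_ny_n^\top\preceq C_n+\eta\Psi_n$.

When the track imputes a reward, $\hat w_t\le\varepsilon/7$. Outside the failure event in (2), its mean squared error is at most
$$w_t^2+\eta\rho^2\le\varepsilon^2/24+\varepsilon^2/16.$$
Including rounding, the error exceeds $\varepsilon$ with probability at most $1/8$. Under our conditioning, the outputs of the $c$ imputers are independent. Their median therefore fails with probability at most $e^{-c/4}$. A union bound shows that all scores are accurate with probability $1-O(1/T)$.

**Regret.** Assume $\varepsilon_*<1$, since otherwise the claim is trivial. A pooled step costs at most $2$. When all scores are accurate, a track step costs at most $8\varepsilon$. Each imputer thus contributes
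$$\widetilde O\big(Md/\rho^2+MdL\rho^2/\varepsilon+dB\big)=\widetilde O\big(Md\,\varepsilon^{-3/2}+Md\sqrt{B/\varepsilon}+dB\big).$$
Since $\varepsilon\ge\varepsilon_*/2$, this is $\widetilde O(\varepsilon_*T+dB)$. Steps that pass every level contribute at most $4\varepsilon_*T$. ∎

## Appendix C: Proofs of Theorems 3 and 4

### C.1 Information gained from one increment

In this lemma, $\phi,K,G,\xi,z$ are $P$-tuples, and products are taken componentwise.

**Lemma 2.** Let $\phi$ consist of independent uniform unit vectors in $\mathbb R^D$. Let $U=(F,W,K)$ satisfy $J:=I(\phi;U)<\infty$. Here $W$ is finite-valued, and $K$ consists of $m\times D$ matrices with i.i.d. $N(0,\tau)$ entries, independent of $F$. Let $G,\xi$ be standard Gaussian, independent of each other and of $(\phi,U)$. For $0<\sigma\le1$ and an integer $1\le n\le D/8$, put
$$z=G\phi+\sigma\xi,\qquad V=(F,W,K+G),\qquad\Delta=\frac{H(W)}n+\frac{Pm}\tau+2Pn\log\frac{5nm}{\sigma^2}.$$
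Then
$$I(\phi;V,z)-J\le\Delta,\tag{3}$$
$$I(\phi;V,z)-J+I(z;V)\le\Delta+\frac{2m}D(J+2Pn).\tag{4}$$

*Proof.* Draw $\phi_1,\dots,\phi_n$ independently from the law of $\phi$ given $U$, independently of $G$. Put $z_i=G\phi_i+\sigma\xi_i$ with fresh noises. Write $Y_i=(\phi_i,z_i)$ and $\Theta_i=I(G;V\mid Y_{\le i})$.

*Step 1: a telescoping inequality.* The pairs $(V,G)$ and $(U,G)$ determine each other. Given $U$, the replica $\phi_i$ is independent of $(G,Y_{<i})$. Hence $J=I(\phi_i;V,G,Y_{<i})$. Also $I(\phi;V,z)\le I(\phi_i;V,Y_{<i},z_i)$. Subtracting,
$$I(\phi;V,z)-J\le I(\phi_i;z_i\mid V,Y_{<i})-I(\phi_i;G\mid V,Y_{<i}).$$
Expand each of $I(z_i;\phi_i,V\mid Y_{<i})$ and $I(G;\phi_i,V\mid Y_{<i})$ in two ways:
$$I(z_i;V\mid Y_{<i})+I(z_i;\phi_i\mid V,Y_{<i})=I(z_i;\phi_i\mid Y_{<i})+I(z_i;V\mid Y_{<i},\phi_i),$$
$$\Theta_{i-1}+I(G;\phi_i\mid V,Y_{<i})=I(G;V\mid Y_{<i},\phi_i)=I(z_i;V\mid Y_{<i},\phi_i)+\Theta_i .$$
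The second line uses $I(G;\phi_i\mid Y_{<i})=0$ and the independence of $\xi_i$. All terms are finite, by $J<\infty$ and the bounds in Steps 2 and 3. Combining the three displays,
$$I(\phi;V,z)-J+I(z_i;V\mid Y_{<i})\le\Theta_{i-1}-\Theta_i+I(z_i;\phi_i\mid Y_{<i}).\tag{5}$$

*Step 2: the endpoints.* Since $F$ is independent of $(G,K)$,
$$\Theta_0\le H(W)+\tfrac{PmD}2\log(1+1/\tau).$$
In each component, choose a $D\times(D-n)$ matrix $O$ with orthonormal columns orthogonal to the $n$ replicas. Given $(U,Y_{\le n})$, the tuple $GO$ is standard Gaussian.

Put $a=1-n/D$ and $\tau'=\tau/a$. The entries of $KO$ have average second moment at most $\tau'$. So $(K+G)O/(1+\tau')$ estimates $GO$ with mean squared error at most $\tau'/(1+\tau')$ per entry. The Gaussian maximum-entropy bound and concavity give
$$\Theta_n\ge\tfrac{PmD}2\,a\log(1+a/\tau)\ge\tfrac{PmD}2\,a^2\log(1+1/\tau).$$
Therefore $\Theta_0-\Theta_n\le H(W)+Pmn/\tau$.

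*Step 3: the last term of (5).* By the chain rule,
$$\sum_iI(z_i;\phi_i\mid Y_{<i})\le I(z_{1:n};\phi_{1:n}).$$
Given the replicas, the $m$ rows of each component of $z_{1:n}$ are independent $N(0,\Gamma+\sigma^2I)$ vectors. Here $\Gamma$ is the $n\times n$ Gram matrix of that component's replicas.

Partition $[-1,1]^{n\times n}$ into cubes of side $\sigma^2/(2nm)$. Choose one Gram matrix in each cube that contains any. There are at most $(5nm/\sigma^2)^{n^2}$ representatives. Replacing $\Gamma$ by its representative perturbs the whitened covariance by at most $1/(2m)$ in Frobenius norm. The KL divergence per row is then at most $1/(8m^2)$. Consequently,
$$I(z_{1:n};\phi_{1:n})\le Pn^2\log(5nm/\sigma^2)+P.$$
Averaging (5) over $i$ gives
$$I(\phi;V,z)-J+\frac1n\sum_iI(z_i;V\mid Y_{<i})\le\Delta,\tag{6}$$
which implies (3).

*Step 4: removing the conditioning.* Let $\delta_j$ be the distance, in component $j$, from $\phi_i$ to the span of the earlier replicas. Comparing Gaussian entropies gives
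$$I(z_i;Y_{<i})\le\frac m2\sum_j\mathbb E\log\frac{1+\sigma^2}{\delta_j^2+\sigma^2}\le m\sum_j\mathbb E\log\frac1{\delta_j}.$$
The distance $\delta$ from a uniform unit vector to a fixed $2n$-dimensional subspace has $\delta^2\sim\mathrm{Beta}(D/2-n,n)$. Thus
$$\mathbb E\,\delta^{-D/2}=\prod_{r=1}^n\frac{D/2-r}{D/4-r}\le4^n.$$
Apply the Donsker–Varadhan inequality against the product of the laws of $\phi_i$ and $\phi_{<i}$. Since $I(\phi_i;\phi_{<i})\le J$, it gives
$$\frac D2\sum_j\mathbb E\log\frac1{\delta_j}\le J+Pn\log4.$$
Finally, $I(z;V)\le I(z_i;Y_{<i})+I(z_i;V\mid Y_{<i})$. Together with (6), this proves (4). ∎

### C.2 The hard instances

From here on, constants may depend on $k$, and $d$ is sufficiently large.

**Proposition 1.** Let $T\le d^k$ and $\omega\in(0,1]$. Let $q\le d^{1/5}$ and $L$ be positive integers with $B\mid L$. Suppose that
$$Mdq^kL\le T,\qquad(L-B)\omega^2\le dq^k,\qquad S\le Md^2q^{-2}(\log d)^{-4k-5}.$$
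Then $\mathrm{Reg}^*(S)=\widetilde\Omega\big(\min\{Md^2/\omega^2,\ \omega ML\sqrt{dq^k}\}\big)$.

The proof occupies C.2–C.5. Set
$$P=\lfloor M/2\rfloor,\quad\Lambda=\lceil\log^2d\rceil,\quad w=\lfloor d/(3\Lambda^k)\rfloor,\quad d_\ell=w\Lambda^{k-\ell},\quad Q=\Lambda q,\quad\sigma=d^{-k-2}.$$
Then $d/4\le d_0\le d/3$, $Q^2\le w$ and $S\le P(w/Q)^2$.

**The tree.** Take a $Q$-ary tree of depth $k$. Carry out the following construction independently for each $j\le P$. A node $v$ at depth $\ell$ carries a unit vector $\phi_v\in\mathbb R^{d_\ell}$. It also carries a *frame* $F_v=(X_v,o_v,\lambda_v)$, consisting of a $d_\ell\times d_0$ matrix, a vector and a positive number. At the root, $\phi_\varnothing$ is uniform and $F_\varnothing=(I,0,1)$.

At an internal node, put $D=d_\ell$, $m=d_{\ell+1}$ and $\kappa=1/(5\sqrt{QD})$. Draw fresh standard Gaussian $G_r\in\mathbb R^{m\times D}$ and $\xi_r\in\mathbb R^m$ for $0\le r\le Q$. Define
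$$z_r=G_r\phi_v+\sigma\xi_r,\qquad K_r=\sqrt Q\,G_0+\sum_{i=1}^rG_i,\qquad y_r=\sqrt Q\,[z_0]+\sum_{i=1}^r[z_i].$$
Here $[\cdot]$ rounds each coordinate to the nearest multiple of $\sigma$ in $[-d,d]$, so $y_r$ takes at most $d^{O(m)}$ values. Child $r\in\{1,\dots,Q\}$ receives
$$\phi_{vr}=\frac{z_r}{\|z_r\|},\quad X_{vr}=\kappa K_rX_v,\quad o_{vr}=\kappa(K_ro_v+\lambda_vy_{r-1}),\quad\lambda_{vr}=\kappa\lambda_v\|z_r\|.$$
Each $z_r$ is $N(0,(1+\sigma^2)I)$ and independent of $(\phi_v,F_v)$. In particular, every $\phi_v$ is uniform.

**The bandit.** Fix unit vectors $a_1,\dots,a_P\in\mathbb R^{d-d_0-1}$ with $|\langle a_j,a_{j'}\rangle|\le1/2$ for $j\ne j'$. A random choice works because $P\le d^k$. Let $\vartheta^j=(\phi^j_\varnothing,1)$. The actions $(j,\pm)$ have parameters
$$\theta^*_{j,\pm}=\tfrac12(a_j,\pm\omega\vartheta^j).$$
If $M$ is odd, the remaining action has parameter $0$.

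Visit the leaves $v$ in lexicographic order. At each leaf, run through $i\le w$ and $j\le P$ in a fixed order. *Block* $(v,i,j)$ lasts $L$ steps and repeats the context
$$\tfrac12(a_j,x),\qquad x=\big(\text{row }i\text{ of }X_v^j,\ -o_v^j(i)\big).$$
The *label* of the block is $\mu=\lambda_v^j\phi_v^j(i)$. There are $PwQ^k=Pd_0q^k$ blocks, and any remaining steps have context $0$. Rewards take values $\pm1$ and have the linear means.

To define the process for every outcome, clip the means to $[-1,1]$ and project the contexts onto the unit ball. These operations have no effect on the following event.

**The good event.** Let $\mathcal G$ be the event that, in every copy of the construction:

- at internal nodes, $\kappa\|K_r\|\le1$, $\sqrt m/2\le\|z_r\|\le2\sqrt m$ and $\|\xi_r\|\le2\sqrt m$;
- at leaves, $\|\phi_v^j\|_\infty$ and all $\|X_v^j\phi_\varnothing^{j'}\|_\infty$ are at most $(\log d)/\sqrt w$.

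The matrices $X_v^j$ are independent of all root vectors. Gaussian and spherical concentration therefore give $\Pr(\mathcal G^c)\le d^{O(1)}e^{-(\log d)^2/2}\le T^{-2}$.

The error $e_v=X_v\phi_\varnothing-o_v-\lambda_v\phi_v$ vanishes at the root and satisfies
$$e_{vr}=\kappa K_re_v+\kappa\lambda_v(K_r\phi_v-y_{r-1}-z_r).$$
On $\mathcal G$ we have $\lambda_v\le1$, and the last parenthesis has norm at most $6Q\sigma\sqrt m$. So $\|e_v\|\le k\sigma d\le1/T$. This also gives $\|o_v\|_\infty\le3(\log d)/\sqrt w$ at leaves. Thus, on $\mathcal G$, every block satisfies
$$|\langle\vartheta^j,x\rangle-\mu|\le1/T,\qquad|\langle\vartheta^{j'},x\rangle|\le4(\log d)/\sqrt w\le1/4\quad\text{for all }j'.\tag{7}$$
On $\mathcal G$ we therefore have a valid instance. Action $(j',\pm)$ has mean $(\langle a_j,a_{j'}\rangle\pm\omega\langle\vartheta^{j'},x\rangle)/4$, and every action outside pair $j$ has gap at least $1/16$.

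Fix a deterministic policy. Let $\mathcal R$ be its expected regret on $\mathcal G$, that is, the expectation of the regret times $\mathbf 1_{\mathcal G}$. It suffices to lower bound $\mathcal R$, since averaging over seeds then covers randomized policies.

### C.3 Information from exploration

Let $\nu_t$ be the mean of the executed action.

**Lemma 3.** Consider consecutive steps beginning at an episode boundary. Let $\psi$ and $\Xi$ be functions of the random construction and the earlier history. Suppose $\Xi$ determines the starting state, the contexts of these steps, and numbers $\bar\nu_t(A)\in[-1/2,1/2]$. Then
$$I(\psi;\Xi,\text{rewards of these steps})\le I(\psi;\Xi)+\tfrac43\sum_t\mathbb E(\nu_t-\bar\nu_t(A_t))^2.$$

*Proof.* The number $\bar\nu_t(A_t)$ is determined by $\Xi$ and the preceding rewards. So the chain-rule term for $R_t$ is at most the expected KL divergence between signs with means $\nu_t$ and $\bar\nu_t(A_t)$. Bound this by the $\chi^2$ divergence, which is $(\nu-\bar\nu)^2/(1-\bar\nu^2)$. ∎

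In block $(v,i,j)$, use the reference means
$$\bar\nu_t(j,\pm)=(1\pm\omega\mu)/4,\qquad\bar\nu_t(j',\pm)=\langle a_j,a_{j'}\rangle/4\quad(j'\ne j),$$
with $\mu$ clipped to $[-1,1]$. Use $0$ for the unpaired action. Let $\mathcal L(\cdot)$ be the sum of $\frac43\mathbb E(\nu_t-\bar\nu_t(A_t))^2$ over a block or subtree, and let $\mathcal L$ be the total.

The expected number of steps on $\mathcal G$ with an action outside the current pair is at most $16\mathcal R$. By (7),
$$\mathcal L\le22\,\omega^2\mathcal R(\log d)^2/w+1.$$
If $\mathcal R\ge Pw^2/(\omega^2\log^4d)$, the required bound holds. We may therefore assume
$$\mathcal L\le Pw/\log d.\tag{8}$$

### C.4 Descending the tree

All tree variables now denote $P$-tuples. Let $W_v$ be the policy's state on entering the subtree of $v$, and put $I_v=I(\phi_v;F_v,W_v)$.

Fix an internal node $v$. Let $W^r$ be the state after its first $r$ children, with $W^0=W_v$. Define
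$$U_r=(F_v,(W^r,y_r),K_r),\qquad V_r=(F_v,(W^{r-1},y_{r-1}),K_r),\qquad J_r=I(\phi_v;U_r).$$
We use three facts.

1. The matrix $K_0$ is independent of $(\phi_v,F_v,W_v)$. So $J_0\le I_v+H(y_0)\le I_v+O(Pm\log d)$.
2. Apply Lemma 3 with $\Xi$ consisting of $V_r$, $z_r$ and the Gaussians drawn at $vr$ and below. Those Gaussians are independent of $(\phi_v,V_r,z_r)$. Since $\Xi$ and the rewards determine $U_r$, we get $J_r\le I(\phi_v;V_r,z_r)+\mathcal L(vr)$.
3. The pair $(F_{vr},W_{vr})$ is determined by $V_r$ and the norms in $z_r$. These norms are independent of the directions. So $I_{vr}\le I(z_r;V_r)$.

The run before child $r$ does not involve $(G_r,\xi_r)$, and $K_{r-1}$ is independent of $F_v$. So Lemma 2 applies to $U_{r-1}$, with $\tau=Q+r-1$ and $n=\lceil w/Q\rceil$. The finite-valued part has entropy at most $S+O(Pm\log d)$. Using $S\le P(w/Q)^2$ and $Q^2\le w\le m$, we may take a common $\Delta$ with
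$$Q\Delta\le\frac{Q^2}w\big(S+O(Pm\log d)\big)+Pm+O(Pw\log d)=O(Pm\log d).$$

By (3) and fact 2, every $J_r$ is at most $\bar J:=J_0+Q\Delta+\mathcal L(v)$. Sum (4) over $r$ and use facts 2 and 3:
$$\sum_rI_{vr}\le\bar J+\frac{2Q}\Lambda(\bar J+2Pn).$$
Since $Q\ge\Lambda$,
$$\frac1Q\sum_rI_{vr}\le\frac3\Lambda\big(I_v+\mathcal L(v)+O(Pm\log d)\big).$$
Let $\iota_\ell$ be the average of $I_v/(Pd_\ell)$ over nodes at depth $\ell$. The last display and (8) give $\iota_{\ell+1}\le3\iota_\ell+O(1/\log d)$. As $\iota_0=0$, we conclude that
$$\iota_k=O(1/\log d).\tag{9}$$

### C.5 Errors at the leaves

Fix a leaf $v$. Let $\chi_1,\dots,\chi_{Pw}$ be the signs of its labels, in block order. They are independent fair signs, independent of the coordinatewise absolute values $|\phi_v|$. Define
$$\mathcal H_b=(F_v,\ W_v,\ |\phi_v|,\ \chi_{<b},\ \text{rewards of earlier blocks of }v),$$
and put $g_b=I(\chi_{\ge b};\mathcal H_b)$. Then $g_1\le I_v$. The chain rule and Lemma 3 give
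$$g_b=I(\chi_b;\mathcal H_b)+I(\chi_{>b};\mathcal H_b,\chi_b)\ge I(\chi_b;\mathcal H_b)+g_{b+1}-\mathcal L(b).$$
Hence $\sum_bI(\chi_b;\mathcal H_b)\le I_v+\mathcal L(v)$.

Let $\mathcal H'_b$ consist of $\mathcal H_b$ and the first $L-B$ rewards of block $b$. It determines $|\mu|$ and every action in the block. Apply Lemma 3 again, now replacing $\mu$ by $0$ in the reference means:
$$I(\chi_b;\mathcal H_b')\le I(\chi_b;\mathcal H_b)+2\mathcal L(b)+(L-B)\omega^2\,\mathbb E\mu^2 .$$
Put
$$\bar\mu^2=\frac{(25Q\Lambda)^{-k}}w=\frac{(25\Lambda)^{-k}}{d_0q^k}.$$
Independence along a root-to-leaf path gives $\mathbb E\mu^2=(1+\sigma^2)^k\bar\mu^2$. So $(L-B)\omega^2\,\mathbb E\mu^2=o(1)$. With (8) and (9), the average of $I(\chi_b;\mathcal H'_b)$ over all blocks is $o(1)$.

Let $\gamma=2^{-k-1}\bar\mu$. By the Paley–Zygmund inequality, a coordinate of a uniform unit vector in $\mathbb R^w$ has magnitude at least $1/(2\sqrt w)$ with probability at least $3/16$. On $\mathcal G$, every leaf has $\lambda_v\ge2^{-k}(25Q\Lambda)^{-k/2}$. Thus $\Pr(|\mu|\ge\gamma)\ge3/16-o(1)$.

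Call a step an *error* if $|\mu|\ge\gamma$ and its action is not $(j,\chi_b)$. If $\chi_b$ were independent of $\mathcal H_b'$, an error would have probability at least $3/32-o(1)$. By Pinsker's and Jensen's inequalities, the actual probability that an error and $\mathcal G$ both occur is at least $1/12$, on average over the steps of all blocks.

Since $\gamma\ge2/T$, (7) shows that each error on $\mathcal G$ costs at least $\omega\gamma/4$. Therefore
$$\mathcal R\ge Pd_0q^kL\,\omega\gamma/48=\widetilde\Omega\big(\omega ML\sqrt{dq^k}\big).$$
This proves Proposition 1. ∎

### C.6 Choosing the parameters

*Proof of Theorem 3.* Take $q=\lfloor u^{1/k}\rfloor$ and $L=B\lfloor N/(Mdu)\rfloor$. Then $q\le d^{1/5}$, $2^{-k}u\le q^k\le u$ and $T/(2Mdu)\le L\le T/(Mdu)$. Whenever $\omega\le1$ and $(L-B)\omega^2\le2^{-k}du$, Proposition 1 gives
$$\mathrm{Reg}^*(S)=\widetilde\Omega\big(\min\{Md^2/\omega^2,\ \omega T/\sqrt{du}\}\big).\tag{10}$$

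For the first claim, take $\omega^2=2^{-k}Md^2u^2/T$. Then $L\omega^2\le2^{-k}du$. Also $\omega\le1$, because $u^5\le T/(Md)$ and $T\ge Md^{8/3}$. The minimum in (10) has order $\min\{T/u^2,\sqrt{uMdT}\}=\sqrt{uMdT}$.

For the second claim, let $u=u_*$ and put
$$Y=(MdT^2/u)^{1/3}=\max\{(Md)^{2/5}T^{3/5},(M^2d^2BT)^{1/3}\}.$$
Then $Y\ge Md^2$, so $\omega^2:=2^{-k}Md^2/Y\le1$. If $u=N/(Md)$, then $L=B$. Otherwise $L\le u^4$ and $Y=Mdu^3$, so $L\omega^2\le2^{-k}du$. In either case (10) applies, and both of its terms have order $Y$.

For the remaining term, let $p=\min\{P,d\}\le N$. In episode $j\le p$, repeat the $j$-th standard basis vector as the context. Give that vector as parameter to a uniformly random action of pair $j$, and set all other parameters to $0$. Every policy has expected regret at least $pB/2$. ∎

*Proof of Theorem 4.* The upper bound is Theorem 2. For the lower bound, take $k=\lceil C/\alpha\rceil$. Then $T\le d^k$ and $u_*^{2/k}\le d^{2\alpha/5}$. For large $d$, every $S\le Md^{2-\alpha}$ therefore satisfies the memory condition of Theorem 3 with $u=u_*$. ∎
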